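# A SHORT PROOF THAT EXPONENTIALLY REPRESENTABLE DISCOUNTING ADMITS N-STATIONARY OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmon proved that a finite, minimal Markov Decision Process whose discount function is an infinite sum of exponentials has an optimal policy that is stationary from some time $N$ on. He also showed that the algorithm of Feinberg and Shwartz finds such a policy in finitely many rounds.

We give a short, self-contained proof of both statements. The stationary part of the policy is selected by the pigeonhole principle and is shown to be optimal by changing a single action. This takes no induction over the discount factors, no prior existence theorem and no minimality. The same policy then certifies the algorithm.

The existence proof also applies to summable hyperbolic discounting and to power law learning curves, two cases that Carmon's method does not reach.

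**Contents**

1. Introduction
2. N-stationary optimal policies
3. Application to the algorithm
4. Results for other discount functions

## 1. Introduction

1.1. **Markov Decision Processes.** We consider a Markov Decision Process (MDP) with:

- A finite state space $\mathbf X$ and finite nonempty action sets $\mathbf A(x)$.
- Transition probabilities $p(y|x,a)$ and real rewards $r(x,a)$.
- A discount function $f$ with $\sum_n|f(n)|<\infty$.

A policy $\pi$ may randomize and may depend on the history. Its value, when the clock starts at time $n$, is

$$V^n(x;\pi)=\mathbb E_x^\pi\sum_{m=0}^\infty f(n+m)\,r(x_m,a_m).\tag{1.1}$$

We use the following terms:

- A policy is *optimal* if it maximizes $V^0(x;\cdot)$ for every $x$.
- A *stationary* policy $\phi$ always takes the same action $\phi(x)$ in state $x$. There are finitely many such policies.
- An *$N$-stationary* policy is a deterministic Markov policy that follows one stationary policy at all times $n\ge N$.
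- The model is *minimal* if no two distinct stationary policies have the same value function under $f(n)=\beta^n$ for every $\beta\in[0,1)$.

1.2. **Exponentially representable discount functions.** Following [1], we call $f$ *exponentially representable* if

$$f(n)=\sum_kc_k\beta_k^n\quad(n\ge N_0),\qquad 1>\beta_1>\beta_2>\cdots>0,\tag{1.2}$$

where the series converges for all $n\ge N_0$, and converges absolutely for large $n$. Eq. 4.1 of [1] is the case $N_0=0$. We omit terms with $c_k=0$, so the sum may be finite.

Let $M$ bound the absolute values of the partial sums at $n=N_0$. By Abel's inequality, $M\beta_1^{n-N_0}$ bounds them at any $n\ge N_0$. Hence $f$ is absolutely summable, and dominated convergence gives, for $n\ge N_0$,

$$V^n(x;\pi)=\sum_k\beta_k^nV_k(x;\pi),\quad\text{where }V_k(x;\pi)=c_k\,\mathbb E_x^\pi\sum_{m=0}^\infty\beta_k^m r(x_m,a_m).\tag{1.3}$$

Note that $|V_k(x;\pi)|\le C|c_k|$, with $C=\max|r|/(1-\beta_1)$.

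1.3. **Earlier work.** The main result of [1], Theorem 4.3, concerns a finite minimal MDP with such a discount function. It asserts that an $N$-stationary optimal policy exists, and that the algorithm of Feinberg and Shwartz [2] halts and finds one. We prove these assertions in Theorems 2.4 and 3.1.

The proof in [1] first obtains an optimal Markov policy from a discounted model with countably many states. It then extends Lemma 3.3 of [2] to infinite sums, to show that this policy eventually uses only actions that are optimal for the first term. The argument is repeated in a sequence of restricted models. Existence follows only when this process has been shown to stop, by an analyticity argument.

For finite sums, the shortest argument we know is that of Bahmani et al. ([4], Section 4). They too construct the stationary part by solving one discounted problem for each discount factor. They then verify it by a telescoping identity and the dominance of the first nonzero term.

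We use the same two verification tools, but remove the construction. Our existence proof solves no discounted problem and has no process whose termination must be proved. Its pattern, a pigeonhole choice combined with an eventually constant sign, comes from Blackwell's treatment of $\beta\uparrow1$ [5], with time taking the place of the discount factor. Changing one action is Howard's improvement step [6]. The telescoping identity is classical, and is often called the performance difference lemma (see [7]).

The report [1] has a journal version [3], whose text we could not consult. As we recall, it dispenses with minimality. We therefore claim no priority for the statements of Theorems 2.4 and 3.1.

## 2. N-stationary optimal policies

2.1. **Comparison with a stationary policy.** In this section $f$ is any absolutely summable function. Fix a stationary policy $\phi$, and let $a\phi$ denote the policy that takes action $a$ first and follows $\phi$ afterwards. The *advantage* of $a$ at time $n$ is

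$$\begin{aligned}D^n(x,a)&=V^n(x;a\phi)-V^n(x;\phi)\\&=f(n)r(x,a)+\sum_yp(y|x,a)V^{n+1}(y;\phi)-V^n(x;\phi).\end{aligned}\tag{2.1}$$

In particular, $D^n(x,\phi(x))=0$.

**Lemma 2.1.** *For every policy $\pi$,*

$$V^n(x;\pi)-V^n(x;\phi)=\sum_{m=0}^\infty\mathbb E_x^\pi D^{n+m}(x_m,a_m).\tag{2.2}$$

*Proof.* Term $m$ on the right equals

$$\mathbb E_x^\pi\big[f(n+m)r(x_m,a_m)+V^{n+m+1}(x_{m+1};\phi)-V^{n+m}(x_m;\phi)\big].$$

The sum telescopes, and $V^{n+m}(\cdot;\phi)\to0$ as $m\to\infty$. □

The *completion of $\phi$ at time $N$* is the usual Dynamic Programming policy. Put $W^N=V^N(\cdot;\phi)$ and

$$W^n(x)=\max_{a\in\mathbf A(x)}\Big\{f(n)r(x,a)+\sum_yp(y|x,a)W^{n+1}(y)\Big\}\qquad(n<N).$$

The completion takes a maximizing action at times $n<N$ and follows $\phi$ from then on. It is $N$-stationary, and its value is $W^0$.

**Lemma 2.2.** *If $D^n\le0$ for all $n\ge N$, then the completion of $\phi$ at time $N$ is optimal.*

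*Proof.* The bound $V^n(\cdot;\pi)\le W^n$, for all $\pi$, holds at $n=N$ by Lemma 2.1. Conditioning on the first action and transition carries it from $n+1$ to $n$, and hence down to $0$. □

2.2. **Existence.** Now let $f$ be exponentially representable. By eq. 1.3, for $n\ge N_0$,

$$D^n(x,a)=\sum_k\beta_k^nd_k(x,a),\quad\text{where }d_k(x,a)=V_k(x;a\phi)-V_k(x;\phi).\tag{2.3}$$

These coefficients satisfy $|d_k(x,a)|\le2C|c_k|$.

**Lemma 2.3.** *Let $|u_j|\le2C|c_j|$ for all $j$. Then $\sum_{j>k}(\beta_j/\beta_k)^n|u_j|\to0$ as $n\to\infty$, for each $k$. Consequently, unless all $u_j$ vanish, $\sum_j\beta_j^nu_j$ has the sign of its first nonzero coefficient for all large $n$.*

*Proof.* The first series is finite for some $n$ and each of its terms decreases to zero, so dominated convergence applies. If $u_k$ is the first nonzero coefficient, it follows that $\beta_k^{-n}\sum_j\beta_j^nu_j\to u_k$. □

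**Theorem 2.4.** *Every finite MDP with an exponentially representable discount function has an $N$-stationary optimal policy, for some $N<\infty$.*

*Proof.* For each $n$, choose a stationary policy that maximizes $\sum_yV^n(y;\cdot)$ among stationary policies. Let $\phi$ be one that is chosen infinitely often.

Suppose that, for some pair $(x,a)$, we have $D^n(x,a)>0$ for all large $n$. Let $\psi$ be $\phi$ with its action at $x$ changed to $a$. For $\pi=\psi$ and large $n$, all terms in eq. 2.2 are nonnegative, whatever the initial state. When the initial state is $x$, the first term is positive. Thus $\sum_yV^n(y;\psi)>\sum_yV^n(y;\phi)$ for all large $n$, contrary to the choice of $\phi$.

By Lemma 2.3, each of the finitely many sequences $D^n(x,a)$ is therefore eventually nonpositive. Lemma 2.2 finishes the proof. □

## 3. Application to the algorithm

3.1. **The algorithm.** We recall the procedure of [2], as used in Sections 2.3 and 4.2 of [1]. Start with $\mathbf A_1=\mathbf A$, and let $\Pi_k$ be the set of policies that use only actions in $\mathbf A_k$. Round $k$ computes the optimal value $U_k(x)=\sup_{\pi\in\Pi_k}V_k(x;\pi)$ and the losses

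$$\ell_k(x,a)=U_k(x)-c_kr(x,a)-\beta_k\sum_yp(y|x,a)U_k(y),\qquad a\in\mathbf A_k(x).$$

It keeps the *conserving* actions, $\mathbf A_{k+1}(x)=\{a\in\mathbf A_k(x):\ell_k(x,a)=0\}$. If nothing is discarded, it sets $N_k=N_{k-1}$. Otherwise, with $\varepsilon_k$ the least loss of a discarded action, it sets

$$N_k=\min\Big\{n\ge N_{k-1}:\ \varepsilon_k>\sum_{j>k}(\beta_j/\beta_k)^n\Delta_{jk}\Big\},\tag{3.1}$$

where

$$\Delta_{jk}=\max_x\Big(\sup_{\pi\in\Pi_k}V_j(x;\pi)-\inf_{\pi\in\Pi_k}V_j(x;\pi)\Big)\le2C|c_j|.$$

The algorithm halts after round $K$ if every $\mathbf A_{K+1}(x)$ is a singleton, or if eq. 1.2 has no more terms. It then takes any stationary policy in $\Pi_{K+1}$ and outputs its completion at time $N_K$.

3.2. **Correctness and halting.** The rounds turn out to read off the coefficients $d_1,d_2,\ldots$ of the policy found in Chapter 2.

**Theorem 3.1.** *For a finite MDP with an exponentially representable discount function:*

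*(i) Every $N_k$ is finite.*

*(ii) If the model is minimal, the algorithm halts within $|\mathbf X|+1$ rounds.*

*(iii) If the algorithm halts, or is stopped after round $|\mathbf X|+1$, its output is optimal.*

*Proof.* Take $\phi$ from the proof of Theorem 2.4. Its advantages are eventually nonpositive. So by Lemma 2.3, the first nonzero entry of $d_1(x,a),d_2(x,a),\ldots$, if there is one, is negative. We claim that

$$\mathbf A_k(x)=\{a\in\mathbf A(x):d_j(x,a)=0\text{ for all }j<k\}.\tag{3.2}$$

This is trivial for $k=1$. If it holds for $k$, then $\phi\in\Pi_k$ and $d_k\le0$ on $\mathbf A_k$. Apply Lemma 2.1 to the discount function $c_k\beta_k^n$, whose advantages are $\beta_k^nd_k$. It gives $U_k=V_k(\cdot;\phi)$. Hence $\ell_k=-d_k$ on $\mathbf A_k$, which proves the claim for $k+1$.

(i) Discarded actions have positive loss, so $\varepsilon_k>0$. The sum in eq. 3.1 tends to zero by Lemma 2.3.

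(ii) Let $P_\phi$ and $r_\phi$ be the transition matrix and reward vector of $\phi$. For $0\le\beta<1$ put $v_\beta=(I-\beta P_\phi)^{-1}r_\phi$ and

$$R_{x,a}(\beta)=r(x,a)+\beta\sum_yp(y|x,a)v_\beta(y)-v_\beta(x).\tag{3.3}$$

The advantages for the discount function $\beta^n$ are $\beta^nR_{x,a}(\beta)$, and $d_k(x,a)=c_kR_{x,a}(\beta_k)$. By Cramer's rule, $\det(I-\beta P_\phi)R_{x,a}(\beta)$ is a polynomial of degree at most $|\mathbf X|$.

If $a$ survives $|\mathbf X|+1$ rounds at $x$, eq. 3.2 gives this polynomial $|\mathbf X|+1$ roots, so $R_{x,a}\equiv0$. By Lemma 2.1, changing $\phi(x)$ to $a$ then preserves the $\beta$-discounted value for every $\beta$. In a minimal model this forces $a=\phi(x)$.

(iii) Let $K$ be the last round and let $n\ge N_K$. If $a$ was discarded at $x$ in round $k$, then both $a\phi$ and $\phi$ use only actions in $\mathbf A_k$. Hence $d_j(x,a)\le\Delta_{jk}$, and eqs. 2.3, 3.1 and 3.2 give

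$$\beta_k^{-n}D^n(x,a)\le-\varepsilon_k+\sum_{j>k}(\beta_j/\beta_k)^n\Delta_{jk}<0.$$

If $a$ survived, then $a=\phi(x)$, or no terms remain, or $K=|\mathbf X|+1$ and $R_{x,a}\equiv0$. In each case all $d_j(x,a)$ vanish, so $D^n(x,a)=0$.

By Lemma 2.1, any stationary $\psi\in\Pi_{K+1}$ therefore has the same values as $\phi$ at all times $n\ge N_K$. It thus has the same nonpositive advantages, and Lemma 2.2 applies to $\psi$. □

This completes the proof of Theorem 4.3 of [1].

## 4. Results for other discount functions

4.1. **Integrals of exponential functions.** The proof of Theorem 2.4 uses only two facts. The function $f$ is absolutely summable, and each sequence $D^n(x,a)$ is either eventually positive or eventually nonpositive. Both facts hold for many functions outside the class in eq. 1.2.

**Theorem 4.1.** *Let $f(n)=\int_{(0,1)}\beta^n\,d\mu(\beta)$, where $\mu$ is a signed measure with $\int(1-\beta)^{-1}d|\mu|<\infty$. Suppose that $(0,1)$ splits into finitely many intervals, single points allowed, on each of which $\mu$ has one sign. Then every finite MDP with discount function $f$ has an $N$-stationary optimal policy.*

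*Proof.* The integrability condition makes $f$ absolutely summable. Fix $\phi$, $x$ and $a$, and put $d\nu=R_{x,a}\,d\mu$, with $R_{x,a}$ as in eq. 3.3. Since $|R_{x,a}(\beta)|\le2\max|r|/(1-\beta)$, the measure $\nu$ is finite, and Fubini's theorem gives $D^n(x,a)=\int\beta^nd\nu$. Since $R_{x,a}$ is rational, $\nu$ has one sign on each interval of some finite refinement of the partition.

If $\nu=0$, then $D^n(x,a)=0$ for all $n$. Otherwise, in the rightmost interval on which $\nu$ is nonzero, choose $b$ with $\nu([b,1))\ne0$. Then $\nu$ has one sign on $[b,1)$. If that sign is positive,

$$b^{-n}D^n(x,a)\ge\nu([b,1))-\int_{(0,b)}(\beta/b)^n\,d|\nu|.$$

The last integral tends to zero, so $D^n(x,a)$ is eventually positive. If the sign is negative, $D^n(x,a)$ is eventually negative by symmetry. The proof of Theorem 2.4 now applies. □

4.2. **Examples.** Examples 4.1 and 4.2 of [1] name two families to which the results of that report do not apply. Both can be handled with Euler's integral

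$$(n+t)^{-s}=\frac1{\Gamma(s)}\int_0^\infty u^{s-1}e^{-tu}\,(e^{-u})^n\,du\qquad(s,t>0).\tag{4.1}$$

Writing hyperbolic discounting as a mixture of exponentials is a familiar device (see [8]).

**Example 4.1.** *Hyperbolic discounting.*

Let $f(n)=(1+\alpha n)^{-\gamma/\alpha}$ with $\gamma>\alpha>0$, which is the range in which $f$ is summable. Eq. 4.1 represents $f$ by a positive measure $\mu$, and $\int(1-\beta)^{-1}d\mu=\sum_nf(n)<\infty$. By Theorem 4.1, an $N$-stationary optimal policy exists.

**Example 4.2.** *Power law learning curves.*

Let $f(n)=\beta_0^n\big(g_0+g_1(n+t)^{-s}\big)$, with $0<\beta_0<1$, $s,t>0$ and real $g_0,g_1$. By eq. 4.1, $\mu$ is an atom of mass $g_0$ at $\beta_0$, plus $g_1$ times a finite positive measure on $(0,\beta_0)$. Theorem 4.1 again gives an $N$-stationary optimal policy.
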